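# Evolution Strategies Meet Best-Subset Selection: An Approximation Scheme for Every Bounded Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

Hard-thresholding is added to evolution strategies so that a policy uses a few useful features out of many. For bounded, possibly discontinuous rewards, the existing guarantee is stationarity, which a policy can satisfy without using any useful feature. We solve the selection problem itself. For every bounded reward on $\mathbb R^d$ and every $k$, our algorithm maximizes the Gaussian-smoothed reward to within $\varepsilon$ over **all** $k$-sparse parameters of norm at most $R$ noise standard deviations. Its output is $k$-sparse, and it assumes no concavity, restricted isometry or gradient sparsity. For fixed $R$ and $\varepsilon$, it uses one generation of $O(k\log(ed/k))$ episodes and $O(dk\log(ed/k))$ operations. The dependence on $R$ and $\varepsilon$ is also nearly optimal. The episode count is $e^{R^2/2}\varepsilon^{-2}k\log(ed/k)$ up to lower-order factors, and each of these three factors is necessary in high dimension. The running time carries a factor $\exp(\tilde O(R^4/\varepsilon^2))$, whose exponent is optimal up to a logarithm under the Gap Exponential Time Hypothesis.

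## 1 Introduction

Evolution strategies (ES) train a policy from the total returns of randomly perturbed copies of it [Salimans et al., 2017]. They need no derivatives, so they apply to delayed and discontinuous rewards. Gao et al. [2024] observed that their performance deteriorates when most input features are irrelevant. Their remedy, NESHT, keeps the $k$ largest parameters after each update. They bound the cost of reaching an $\varepsilon$-stationary point of the smoothed, sparsity-constrained objective by $O(d^3/\varepsilon^6)$ episodes.

The purpose of the constraint, however, is to choose the right features, and stationarity does not certify this choice. Choosing the best $k$ variables is NP-hard already for least squares [Natarajan, 1995], and known global guarantees therefore require structure. Those for hard-thresholding assume restricted isometry [Blumensath and Davies, 2009], or restricted strong convexity together with an enlarged sparsity budget [Jain et al., 2014; de Vazelhes et al., 2022; Yuan et al., 2026]. Zeroth-order methods with logarithmic dependence on $d$ assume sparse gradients, and need convexity to reach a global optimum [Wang et al., 2018; Balasubramanian and Ghadimi, 2018]. Spectral methods assume that the objective is close to a sparse polynomial of low degree [Hazan et al., 2018]. The return of a policy need not have any of these properties.

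This work shows that Gaussian smoothing supplies enough structure by itself. On a ball of any fixed radius, best-subset selection for the smoothed version of an arbitrary bounded reward has a polynomial-time approximation scheme. The exponent of $d$ in its running time depends on neither $k$ nor the accuracy. Up to a constant factor, the running time is the time needed to write down the queries. We also determine, up to lower-order terms in the exponent, how this constant must grow with the radius and the accuracy.

The algorithm makes one change to the sampling in ES: groups of agents share part of their perturbation. We prove that some sum of a bounded number of the groups' gradient estimates, once thresholded, yields a nearly optimal policy. Neither the number of groups nor the number of summands depends on $d$ or $k$, so all such sums can be tried. We then prove lower bounds on episodes and on computation.

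## 2 Preliminaries

**Episodes.** An episode with parameter $x\in\mathbb R^d$ produces a random return $f(x)$ with mean $F(x)$. Given their parameters, different episodes are independent. The environment, horizon and policy architecture are arbitrary, and $F$ is only required to be measurable. An algorithm uses *one generation* if it chooses all its query points before seeing any return.

**Notation.** Throughout, $z\sim\mathcal N(0,I_d)$ and $F_\sigma(\theta)=\mathbb E F(\theta+\sigma z)$. The hard-thresholding operator $\operatorname{trunc}(v,k)$ keeps $k$ coordinates of largest magnitude and sets the others to zero. We write

$$\|v\|_{(k)}=\|\operatorname{trunc}(v,k)\|,\qquad D=k\log(ed/k),\qquad 1\le k\le d.$$

Running times count real arithmetic operations, with elementary functions and random draws at unit cost. The letters $c,C$ denote positive universal constants.

## 3 Choosing the Best Sparse Policy

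### 3.1 The objective

**Global optimality.** Let $B$ bound the returns, let $R\ge1$, and put

$$\Theta=\{\theta:\|\theta\|_0\le k,\ \|\theta\|\le R\sigma\}.$$

We call $\theta\in\Theta$ *$\varepsilon$-optimal* if $F_\sigma(\theta)\ge\max_\Theta F_\sigma-\varepsilon B$. As in Gao et al. [2024], the objective is $F_\sigma$, the mean return of the search distribution. It need not be close to $F$.

By rescaling, we assume from now on that $B=\sigma=1$. We write $G=F_1$, $G^*=\max_\Theta G$ and $K=\operatorname{conv}\Theta$.

**Why not stationarity?** NESHT iterates

$$\theta_{t+1}=\operatorname{trunc}\Big(\theta_t+\frac{\alpha}{n}\sum_{i=1}^n f(\theta_t+z_i)z_i,\ k\Big).$$

It can miss two features that are useful only together.

**Proposition 1.** *Let $f(x)=\operatorname{sign}(x_1x_2)$ and $k\ge2$, so that $G^*>1/4$. Start NESHT at zero, with any learning rate and any population size. With probability at least $1-2kT/d$, all of $\theta_0,\dots,\theta_T$ satisfy $G(\theta_t)=0$ and $\nabla G(\theta_t)=0$.*

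*Proof.* See Appendix A.2.

For $k=2$, NESHT thus needs $\Omega(d)$ generations on this problem. For fixed $R$, the algorithm below solves it with $O(\log d)$ episodes in total.

### 3.2 Our algorithm: SharedHT

The parameters used here are listed in Section 4.1.

**Shared perturbations.** Split the noise variance as $1=r^2+s^2$. A group draws a *center* $y\sim\mathcal N(0,r^2I)$ and computes

$$\hat g=\frac1{ns}\sum_{i=1}^n f(y+sz_i)\,z_i. \tag{1}$$

Each query is standard Gaussian, as in ordinary ES. Given the center, the mean of $\hat g$ is $\nabla F_s(y)$.

**Thresholding.** For small $k$, we hard-threshold a sum $u$ of these estimates and search among the surviving coordinates. For large $k$, we first map a sum of $t$ estimates to the point

$$\pi_t(u)=\mathbb E\,\Pi_K\big(\alpha(u+\nu\sqrt{T-t}\,z)\big)\in K, \tag{2}$$

where $\Pi_K$ is Euclidean projection. The maximizer of $\langle v,\cdot\rangle$ on $K$ is $R\operatorname{trunc}(v,k)/\|v\|_{(k)}$. Hence the Frank–Wolfe method approximates $\Pi_K$ by repeated hard-thresholding.

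We return from $K$ to sparse vectors by *randomized thresholding*, written $X=\operatorname{rtrunc}(x)$. If $x$ is $k$-sparse, set $X=x$. Otherwise choose $\tau>0$ so that the numbers $p_i=\min\{1,|x_i|/\tau\}$ sum to $k$. Independently for each $i$, set $X_i=x_i/p_i$ with probability $p_i$, and $X_i=0$ otherwise.

**Scoring.** Candidates belong to the grid $\Theta_\delta=\Theta\cap(\delta/\sqrt k)\mathbb Z^d$. With $w_\theta(x)=e^{\langle\theta,x\rangle-\|\theta\|^2/2}$ and independent standard Gaussian $x_1,\dots,x_N$, we score them by

$$\hat G(\theta)=\frac1N\sum_{i=1}^N f(x_i)\,w_\theta(x_i)\,\mathbf 1\{w_\theta(x_i)\le W\}. \tag{3}$$

Scoring the whole grid would already achieve our episode bound, but would take more than $\binom dk$ operations. The difficulty is to produce a short list of candidates at the same statistical cost.

**Earlier techniques.** De et al. [2021] and Diakonikolas et al. [2024] use gradients of a smoothed function at random points to find its influential directions. Theirs is the closest use of the sampling scheme (1), although their goals are testing and learning. Enumerating short combinations is familiar from Lipton et al. [2003] and Barman [2015]. We also use the random-point-on-a-segment identity as in Cutkosky et al. [2023], approximate rejection sampling [Block and Polyanskiy, 2023], regularized dual averaging [Xiao, 2010], and the random-playout potential of Rakhlin et al. [2012]. The set $K$ is the $k$-support ball of Argyriou et al. [2012], and rtrunc is the sparsifier of Wangni et al. [2018].

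We add two things. The first is a steering argument that reaches a global optimum using a number of choices independent of $d$ and $k$. The second is a bound on the loss from randomized thresholding that holds for every bounded reward.

> **Algorithm 1: SharedHT**
>
> **Input:** sparsity $k$, radius $R$, accuracy $\varepsilon$, failure probability $\beta$.
>
> 1. Set $\mathcal L=\{0\}$. Perform steps 2 and 3 independently $\lceil16\log(2/\beta)\rceil$ times.
> 2. For $0\le t<T$ and $1\le j\le m$, draw an independent center $y_{t,j}$ and compute $\hat g_{t,j}$ by (1).
> 3. For every $0\le t<T$ and every $(j_0,\dots,j_{t-1})\in[m]^t$, form $u=\sum_{i<t}\hat g_{i,j_i}$.
>    - **(a)** If $k\le R^4/\delta^2$, add to $\mathcal L$ every point of $\Theta_\delta$ supported within the support of $\operatorname{trunc}(u,\ell)$.
>    - **(b)** Otherwise, approximate (2) by an average $x$ of $T$ independent samples, computing each projection with $8T$ Frank–Wolfe steps. Draw $X=\operatorname{rtrunc}(x)$. If $X\in\Theta$, round it toward zero onto $\Theta_\delta$ and add it to $\mathcal L$.
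> 4. Return a maximizer of $\hat G$ on $\mathcal L$.

## 4 Optimality Analysis

### 4.1 Assumption and parameters

**Assumption 1 (Bounded returns).** Every return lies in $[-1,1]$.

**Remark 1.** It is enough that $|F|\le1$ and that returns have variance at most $V$. Average $\lceil V/\varepsilon\rceil$ rollouts and clip the result to $[-2,2]$. Since $(y-1)_+\le y^2/4$, clipping changes the mean by at most $\varepsilon/4$. Our results then apply with $B=2$ and accuracy $\varepsilon/4$.

For $\varepsilon,\beta\in(0,1)$, we set

$$\delta=\frac{\varepsilon}{50},\qquad s^2=\frac1{2+\log R},\qquad r^2=1-s^2,\qquad a=\frac{s\delta}{R},$$

$$W=\exp\Big(\frac{R^2}{2r^2}+\frac Rr\sqrt{2\log(1/a)}\Big),\qquad T=\lceil a^{-2}\rceil,\qquad m=\lceil2W\log(1/a)\rceil,$$

$$n=\lceil256D\rceil,\qquad \ell=\min\{d,5kT\},\qquad \alpha=\frac{Rs}{\sqrt T},\qquad \nu=\frac2{s\sqrt n},$$

$$N=\Big\lceil\frac{4W}{\delta^2}\Big(k\log\frac{30dR}{k\delta}+\log\frac4\beta\Big)\Big\rceil.$$

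The numbers $T$ and $m$ do not depend on $d$ or $k$. We will often use $R\sqrt T/s\le\delta T$.

### 4.2 Noise in a group estimate

The Euclidean error of (1) can be of order $\sqrt{d/n}$, which is too large to use. We compare the error with a Gaussian vector instead.

**Lemma 1.** *For every center $y$ and every convex $\phi:\mathbb R^d\to\mathbb R$,*

$$\mathbb E\big[\phi(\hat g-\nabla F_s(y))\mid y\big]\le\mathbb E\,\phi(\nu z).$$

*Proof.* See Appendix A.3.

### 4.3 Steering toward the optimum

The gradient of a concave function points toward every better point. For an arbitrary bounded reward, a suitably chosen center has the same property in expectation.

**Lemma 2.** *Let $\|\theta\|,\|\theta^*\|\le R$, and let $y_1,\dots,y_m$ be independent centers. There is a randomized rule, depending only on $\theta$, $\theta^*$ and the centers, that selects an index $J$ with*

$$\mathbb E\langle\nabla F_s(y_J),\theta^*-\theta\rangle\ge G(\theta^*)-G(\theta)-8\delta.$$

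*Proof.* See Appendix A.4.

The algorithm cannot apply this rule, because it does not know $\theta^*$. It does not need to, since step 3 enumerates every sequence of indices that the rule could select.

### 4.4 What thresholding preserves

The next two lemmas concern one execution of step 2, and hold for every $k$.

**Lemma 3.** *With probability at least $1/2$, there are a sum $u$ in step 3 and a point $\theta\in\Theta$, supported within the support of $\operatorname{trunc}(u,\ell)$, such that $G(\theta)\ge G^*-44\delta$.*

**Lemma 4.** *With probability at least $1/2$, some sum $u$ in step 3, of some length $t$, satisfies $G(\pi_t(u))\ge\max_KG-20\delta$.*

*Proofs.* See Appendices A.5 and A.6.

Lemma 3 alone gives a running time exponential in $k$. The next lemma removes this dependence. It shows that, after smoothing, a large sparsity budget behaves like its convex relaxation.

**Lemma 5.** *Let $k\ge R^4$, $x\in K$ and $X=\operatorname{rtrunc}(x)$. With probability at least $1/4$,*

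$$X\in\Theta\qquad\text{and}\qquad G(X)\ge G(x)-\frac{3R^2}{\sqrt k}.$$

*Proof.* See Appendix A.7.

The distance from $X$ to $x$ can be of order $R$, so continuity does not explain this bound. It holds because the rounding error is statistically almost invisible once Gaussian noise is added.

### 4.5 Global guarantee

**Theorem 1.** *Suppose Assumption 1 holds. Let $1\le k\le d$, $R\ge1$, $\varepsilon,\beta\in(0,1)$ and $\Lambda=\log(2R/\varepsilon)$. With probability at least $1-\beta$, Algorithm 1 returns $\hat\theta$ with*

$$\|\hat\theta\|_0\le k,\qquad\|\hat\theta\|\le R,\qquad G(\hat\theta)\ge\max_{\|\theta\|_0\le k,\ \|\theta\|\le R}G(\theta)-\varepsilon.$$

*It uses one generation of at most*

$$\exp\Big(\frac{R^2}2+\frac{R^2}{2\log(eR)}+CR\sqrt\Lambda\Big)\,\frac{k\log(ed/k)}{\varepsilon^2}\,\log\frac2\beta \tag{4}$$

*episodes. Its number of operations is at most*

$$\exp\Big(\frac{CR^4\Lambda}{\varepsilon^2}\Big)\;dk\log(ed/k)\,\log^2\frac2\beta. \tag{5}$$

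*Proof.* See Appendix A.8, which also proves the two corollaries below.

**Remark 2 (Size of the bounds).** For fixed $\varepsilon$, the exponential factor in (4) is $e^{(1+o(1))R^2/2}$. For fixed $R$, it is $\varepsilon^{-o(1)}$. Neither exponential factor in the theorem depends on $d$ or $k$.

If the aim is only to discard irrelevant coordinates, no enumeration is needed.

**Corollary 1 (Feature screening).** *Run step 2 with $n=\lceil256T^2D\rceil$, and let $U$ be the union of the supports of the vectors $\operatorname{trunc}(\hat g_{t,j},\ell)$. With probability at least $1/2$, $U$ contains the support of an $\varepsilon$-optimal policy. For some $M\le e^{CR^2}\varepsilon^{-C}$, we have $|U|\le Mk$, and computing $U$ takes at most $MD$ episodes and $MdD$ operations.*

Without a norm constraint, repeated use of Theorem 1 rules out every sparse improvement within the radius, including those that no derivative of low order detects.

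**Corollary 2 (Unbounded domain).** *Using at most $6/\varepsilon$ calls to Algorithm 1, each with accuracy $\varepsilon/4$ and failure probability $\beta\varepsilon/6$, one finds with probability at least $1-\beta$ a $(5k/\varepsilon)$-sparse $\theta$ such that $G(\theta+v)\le G(\theta)+\varepsilon$ for every $v\in\Theta$.*

## 5 Lower Bounds

Two questions remain:

1. Can the number of episodes be reduced?
2. Can the exponential factor in the running time be avoided?

### 5.1 Episodes

**Theorem 2.** *Let $R\ge1$, $d\ge\max\{C,e^{R^2/2}\}$, $1\le k\le d$ and $\varepsilon\le1/800$. Suppose an algorithm uses at most $Q$ episodes and, on every problem satisfying Assumption 1, returns an $\varepsilon$-optimal point with probability at least $2/3$. Then*

$$Q\ge c\,\frac{e^{R^2/2-R}+k\log(ed/k)}{\varepsilon^2}.$$

*If the algorithm uses one generation, then*

$$Q\ge c\,e^{R^2/2-R}\,\frac{k\log(ed/k)}{\varepsilon^2}.$$

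*Proof.* See Appendix A.9.

Thus (4) is optimal for one generation, up to the lower-order factors in Remark 2, even against algorithms with unlimited computation.

### 5.2 Computation

The randomized Gap Exponential Time Hypothesis (Gap-ETH) states that it takes exponential time to distinguish satisfiable 3-CNF formulas from those in which every assignment violates some fixed positive fraction of the clauses [Dinur, 2016; Manurangsi and Raghavendra, 2017]. We use its standard bounded-occurrence form.

**Theorem 3.** *Under Gap-ETH, there is $c>0$ such that no algorithm finds an $\varepsilon$-optimal point with probability $2/3$ in time $\exp(cR^4/\varepsilon^2)\operatorname{poly}(d)$. This holds even for noiseless returns $\sin(x^\top Mx)$ with $M$ given explicitly. It remains true when $R=1$, and also when $\varepsilon$ is a suitable fixed constant.*

*Proof.* See Appendix A.10. Time is measured in the machine model in which the hypothesis is assumed.

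The exponent in (5) is therefore optimal in both $R$ and $\varepsilon$, up to the factor $\Lambda$.

## 6 Conclusion

Shared perturbations and hard-thresholding give an approximation scheme for the best sparse policy under every bounded reward. The guarantee concerns the smoothed return. Its cost grows exponentially with the radius, which is unavoidable without further assumptions, and we do not claim that the enumeration is practical. Two gaps remain: the logarithm in the exponent of (5), and whether adaptive sampling can move the product in (4) toward the sum in Theorem 2.

## References

- A. Argyriou, R. Foygel, N. Srebro. Sparse prediction with the k-support norm. NeurIPS, 2012.
- K. Balasubramanian, S. Ghadimi. Zeroth-order (non)-convex stochastic optimization via conditional gradient and gradient updates. NeurIPS, 2018.
- S. Barman. Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem. STOC, 2015.
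- A. Block, Y. Polyanskiy. The sample complexity of approximate rejection sampling with applications to smoothed online learning. COLT, 2023.
- T. Blumensath, M. Davies. Iterative hard thresholding for compressed sensing. Appl. Comput. Harmon. Anal., 2009.
- S. O. Chan, D. Papailiopoulos, A. Rubinstein. On the approximability of sparse PCA. COLT, 2016.
- A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML, 2023.
- A. De, E. Mossel, J. Neeman. Robust testing of low dimensional functions. STOC, 2021.
- W. de Vazelhes, H. Zhang, H. Wu, X.-T. Yuan, B. Gu. Zeroth-order hard-thresholding: gradient error vs. expansivity. NeurIPS, 2022.
- I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, N. Zarifis. Agnostically learning multi-index models with queries. FOCS, 2024.
- I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC, 2016.
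- C. Gao, W. de Vazelhes, H. Zhang, B. Gu, Z. Xu. Hard-thresholding meets evolution strategies in reinforcement learning. IJCAI, 2024. arXiv:2405.01615.
- E. Hazan, A. Klivans, Y. Yuan. Hyperparameter optimization: a spectral approach. ICLR, 2018.
- Yu. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
- M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. ICML, 2013.
- P. Jain, A. Tewari, P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. NeurIPS, 2014.
- K. Jogdeo, S. Samuels. Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation. Ann. Math. Statist., 1968.
- R. Lipton, E. Markakis, A. Mehta. Playing large games using simple strategies. EC, 2003.
- P. Manurangsi, P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. ICALP, 2017.
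- B. Natarajan. Sparse approximate solutions to linear systems. SIAM J. Comput., 1995.
- A. Rakhlin, O. Shamir, K. Sridharan. Relax and randomize: from value to algorithms. NeurIPS, 2012.
- T. Salimans, J. Ho, X. Chen, S. Sidor, I. Sutskever. Evolution strategies as a scalable alternative to reinforcement learning. arXiv:1703.03864, 2017.
- Y. Wang, S. Du, S. Balakrishnan, A. Singh. Stochastic zeroth-order optimization in high dimensions. AISTATS, 2018.
- J. Wangni, J. Wang, J. Liu, T. Zhang. Gradient sparsification for communication-efficient distributed optimization. NeurIPS, 2018.
- L. Xiao. Dual averaging methods for regularized stochastic learning and online optimization. JMLR, 2010.
- X. Yuan, W. de Vazelhes, B. Gu, H. Xiong. New insight of variance reduce in zero-order hard-thresholding. arXiv:2605.18035, 2026.

## A Appendix

### A.1 Elementary estimates

**Smoothing.** Differentiating the Gaussian density gives $\nabla F_s(y)=s^{-1}\mathbb E[F(y+sz)z]$ for every $s>0$. Testing against unit vectors gives $\|\nabla F_s\|\le1/s$. In particular, $G$ is 1-Lipschitz. Since $r^2+s^2=1$, we also have

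$$\nabla G(x)=\mathbb E\,\nabla F_s(x+rz). \tag{6}$$

**Largest Gaussian coordinates.** Jensen's inequality, applied twice, gives

$$\exp\Big(\frac{\mathbb E\|z\|_{(k)}^2}{4k}\Big)\le\frac1k\sum_{i=1}^d\mathbb E e^{z_i^2/4}=\frac{\sqrt2\,d}k.$$

Hence

$$\mathbb E\|z\|_{(k)}^2\le4D. \tag{7}$$

**The grid.** Rounding toward zero maps $\Theta$ into $\Theta_\delta$. It moves a point by at most $\delta$ and does not enlarge its support.

The integer coordinates of a grid point have $\ell_1$ norm at most $h=\lfloor kR/\delta\rfloor$. So the number of grid points supported within a given set of $q\ge k$ coordinates is at most

$$\binom qk2^k\binom{h+k}k\le\Big(\frac{30qR}{k\delta}\Big)^k. \tag{8}$$

### A.2 Proof of Proposition 1

Here $G(x)=(2\Phi(x_1)-1)(2\Phi(x_2)-1)$, where $\Phi$ is the normal distribution function. Its value at $x_1=x_2=2^{-1/2}$ exceeds $1/4$. Both $G$ and $\nabla G$ vanish when $x_1=x_2=0$.

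While the first two coordinates of the iterate vanish, each summand in the update has the form $\operatorname{sign}(z^{(1)}z^{(2)})z$, where superscripts denote coordinates. This vector is standard Gaussian, because it is obtained by negating $z$ on a symmetric set.

Up to and including the first time that either coordinate becomes nonzero, NESHT therefore has the law of the same recursion driven by pure Gaussian noise. That recursion is invariant under permutations of coordinates. At each time, its support contains a given coordinate with probability at most $k/d$. A union bound over two coordinates and $T$ times completes the proof. ∎

### A.3 Proof of Lemma 1

We use the usual symmetrization and contraction argument. Fix $y$ and put $V_i=f(y+sz_i)z_i/(ns)$. Let $V_i'$ be independent copies, and let $\xi_i$ be independent random signs. Jensen's inequality, symmetry and convexity give

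$$\mathbb E\phi\Big(\sum_i(V_i-\mathbb EV_i)\Big)\le\mathbb E\phi\Big(\sum_i\xi_i(V_i-V_i')\Big)\le\mathbb E\phi\Big(2\sum_i\xi_iV_i\Big).$$

For fixed $z_1,\dots,z_n$, the function

$$b\mapsto\mathbb E_\xi\,\phi\Big(\frac2{ns}\sum_i\xi_ib_iz_i\Big)$$

is convex on $[-1,1]^n$ and takes the same value at every vertex. Replacing each return by $1$ therefore cannot decrease the expectation. Finally, $\frac2{ns}\sum_i\xi_iz_i$ has the law of $\nu z$. ∎

### A.4 Proof of Lemma 2, and the guided path

Draw $x$ uniformly from the segment between $\theta$ and $\theta^*$. Let $P_x=\mathcal N(x,r^2I)$, and let $w$ be its density with respect to $\mathcal N(0,r^2I)$. Under $P_x$, the variable $\log w$ has law $\mathcal N(b^2/2,b^2)$, where $b=\|x\|/r\le R/r$. The Gaussian tail bound gives

$$P_x(w>W)\le a. \tag{9}$$

Accept each $y_j$ independently with probability $w(y_j)\mathbf 1\{w(y_j)\le W\}/W$. Let $J$ be the first accepted index, or $1$ if there is none.

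Given $x$, each center is accepted with probability at least $(1-a)/W\ge1/(2W)$. So the probability that none is accepted is at most $e^{-m/(2W)}\le a$. If some center is accepted, $y_J$ has law $P_x(\cdot\mid w\le W)$. The law of $y_J$ given $x$ is thus within total variation distance $2a$ of $P_x$.

The function $\langle\nabla F_s(\cdot),\theta^*-\theta\rangle$ is bounded in absolute value by $2R/s$. By (6),

$$\mathbb E\langle\nabla F_s(y_J),\theta^*-\theta\rangle\ge\mathbb E_x\langle\nabla G(x),\theta^*-\theta\rangle-\frac{8aR}s=G(\theta^*)-G(\theta)-8\delta.\qquad∎$$

**The guided path.** Fix a target $\theta^*$ in the ball of radius $R$, and measurable maps $\varphi_t$ from $\mathbb R^d$ into that ball. Start from $u_0=0$. For $0\le t<T$, put $\theta_t=\varphi_t(u_t)$, select $J_t$ by applying Lemma 2 to $\theta_t$, $\theta^*$ and $y_{t,1},\dots,y_{t,m}$, and set

$$u_{t+1}=u_t+\hat g_{t,J_t}=u_t+g_t+\zeta_t,\qquad g_t=\nabla F_s(y_{t,J_t}).$$

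Each $u_t$ with $t<T$ is one of the sums in step 3.

The centers with index $t$ are independent of $\theta_t$, so Lemma 2 gives

$$\mathbb E\,\frac1T\sum_{t<T}\big(G(\theta^*)-G(\theta_t)\big)\le8\delta+\frac1T\,\mathbb E\sum_{t<T}\langle g_t,\theta^*-\theta_t\rangle. \tag{10}$$

Let $\mathcal H_t$ be generated by all earlier groups and selections, the centers with index $t$, and $J_t$. The selection does not look at the private perturbations or returns of the current groups. Conditionally on $\mathcal H_t$, the error $\zeta_t$ therefore has mean zero and satisfies Lemma 1. In particular, $\mathbb Eu_T=\mathbb E\sum_tg_t$.

The next two proofs use a standard fact. Let $\psi(u)=\max_\theta\{\langle u,\theta\rangle-h(\theta)\}$, where $h$ is continuous and $(1/\alpha)$-strongly convex on a compact convex set. Then $\psi$ is convex, its gradient is the maximizer, and this gradient is $\alpha$-Lipschitz.

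### A.5 Proof of Lemma 3

Let $\theta^*$ maximize $G$ on $\Theta$, and let $S$ be a set of $k$ coordinates containing its support. Put $\lambda=\sqrt{T/k}/s$ and

$$\psi(u)=\max_{\operatorname{supp}\theta\subseteq S,\ \|\theta\|\le R}\Big\{\langle u,\theta\rangle-\lambda\|\theta\|_1-\frac{\|\theta\|^2}{2\alpha}\Big\}.$$

Consider the guided path with $\varphi_t=\nabla\psi$. Then $\theta_t\in\Theta$, and

$$(\theta_t)_i\ne0\quad\Longrightarrow\quad|(u_t)_i|>\lambda, \tag{11}$$

since otherwise setting that coordinate to zero would strictly improve the maximizer.

**Value.** The function $\psi$ depends only on the coordinates in $S$. By Lemma 1,

$$\mathbb E\big[\|(g_t+\zeta_t)_S\|^2\mid\mathcal H_t\big]\le s^{-2}+k\nu^2\le2s^{-2}.$$

Smoothness now gives

$$\mathbb E[\psi(u_{t+1})\mid\mathcal H_t]\le\psi(u_t)+\langle g_t,\theta_t\rangle+\alpha/s^2.$$

Also $\psi(0)=0$ and $\psi(u_T)\ge\langle u_T,\theta^*\rangle-\lambda R\sqrt k-R^2/(2\alpha)$. Summing over $t$,

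$$\mathbb E\sum_t\langle g_t,\theta^*-\theta_t\rangle\le\lambda R\sqrt k+\frac{R^2}{2\alpha}+\frac{\alpha T}{s^2}=\frac{5R\sqrt T}{2s}\le3\delta T.$$

Take $t$ uniform in $\{0,\dots,T-1\}$. By (10), the nonnegative variable $G^*-G(\theta_t)$ has mean at most $11\delta$. Hence

$$\Pr\big(G(\theta_t)\ge G^*-44\delta\big)\ge3/4. \tag{12}$$

**Support.** For fixed $t$, write $u_t=A_t+Z_t$, where $A_t=\sum_{i<t}g_i$ and $Z_t=\sum_{i<t}\zeta_i$. Since $\|A_t\|\le T/s$, at most $4T^2/(s\lambda)^2=4kT$ coordinates of $A_t$ exceed $\lambda/2$ in magnitude.

Apply Lemma 1 successively to $\zeta_{t-1},\dots,\zeta_0$. This is legitimate because Gaussian averages of a convex function are convex. With (7), we obtain

$$\mathbb E\|Z_t\|_{(k)}^2\le\nu^2t\,\mathbb E\|z\|_{(k)}^2\le\frac{16TD}{s^2n}.$$

If $k$ coordinates of $Z_t$ exceed $\lambda/2$ in magnitude, then $\|Z_t\|_{(k)}^2>T/(4s^2)$. This has probability at most $64D/n\le1/4$.

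Otherwise, at most $5kT$ coordinates of $u_t$ exceed $\lambda$ in magnitude, and all of them survive in $\operatorname{trunc}(u_t,\ell)$. Combining this with (11) and (12) proves the lemma. ∎

### A.6 Proof of Lemma 4

Now let $\theta^*$ maximize $G$ on $K$. Define

$$\psi(u)=\max_{\theta\in K}\Big\{\langle u,\theta\rangle-\frac{\|\theta\|^2}{2\alpha}\Big\},\qquad\Psi_t(u)=\mathbb E\,\psi\big(u+\nu\sqrt{T-t}\,z\big).$$

Then $\nabla\psi(u)=\Pi_K(\alpha u)$. Each $\Psi_t$ is convex, and its gradient is the $\alpha$-Lipschitz map $\pi_t$.

Consider the guided path with $\varphi_t=\pi_t$. Lemma 1, followed by smoothness, gives

$$\begin{aligned}
\mathbb E[\Psi_{t+1}(u_{t+1})\mid\mathcal H_t]
&\le\mathbb E_z\Psi_{t+1}(u_t+g_t+\nu z)=\Psi_t(u_t+g_t)\\
&\le\Psi_t(u_t)+\langle g_t,\theta_t\rangle+\frac{\alpha}{2s^2}.
\end{aligned}$$

At the final time, $\Psi_T(u_T)\ge\langle u_T,\theta^*\rangle-R^2/(2\alpha)$. At the initial time, the bound $\psi(u)\le R\|u\|_{(k)}$ and (7) give

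$$\Psi_0(0)\le2\nu R\sqrt{TD}\le R\sqrt T/s.$$

Therefore

$$\mathbb E\sum_t\langle g_t,\theta^*-\theta_t\rangle\le\frac{R^2}{2\alpha}+\frac{\alpha T}{2s^2}+\frac{R\sqrt T}s\le2\delta T.$$

By (10), the average of the nonnegative gaps $G(\theta^*)-G(\theta_t)$ has mean at most $10\delta$. With probability at least $1/2$, this average is at most $20\delta$, and then so is one of the gaps. ∎

### A.7 Proof of Lemma 5

If $x$ is $k$-sparse, there is nothing to prove. Otherwise, let all sums over $i$ run over the support of $x$.

**Feasibility.** Write $x=\sum_jc_jv_j$ as a convex combination of points of $\Theta$, and put $q_i=\sum_jc_j\mathbf 1\{v_{j,i}\ne0\}$. Cauchy–Schwarz gives $x_i^2\le q_i\sum_jc_jv_{j,i}^2$. Thus

$$\sum_iq_i\le k,\qquad\sum_i\frac{x_i^2}{q_i}\le R^2.$$

The number $p_i$ minimizes $x_i^2/p+\tau^2p$ over $p\in(0,1]$. Comparing with $q_i$ and using $\sum_ip_i=k$ gives $\sum_ix_i^2/p_i\le R^2$. Since $|x_i|\ge\tau p_i$, it follows that

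$$\tau^2\le R^2/k\le1. \tag{13}$$

Every coordinate with $p_i<1$ has magnitude $0$ or $\tau$ in $X$. Consequently

$$\|X\|^2=\sum_i\frac{x_i^2}{p_i}+\tau^2(\|X\|_0-k).$$

So $X\in\Theta$ whenever $\|X\|_0\le k$. If a sum of independent Bernoulli variables has an integer mean, that integer is a median [Jogdeo and Samuels, 1968]. Hence $\Pr(X\in\Theta)\ge1/2$.

**Value.** The vector $Y=X-x$ has independent centered coordinates, with

$$|Y_i|\le\tau,\qquad\mathbb EY_i^2=\tau^2p_i(1-p_i).$$

Let $\mathcal E$ be any event determined by $Y$ with probability at least $1/4$. Put $h=\mathbf 1_{\mathcal E}/\Pr(\mathcal E)$, so that $h\le4$ and $\mathbb Eh^2\le4$. Let $P$ be the law of $Y+z$ given $\mathcal E$, where $z$ is independent of $Y$.

Take an independent copy $(Y',h')$ and set $V=\langle Y,Y'\rangle$. Squaring the density of $P$ with respect to $\mathcal N(0,I)$ and integrating gives the standard identity [Ingster and Suslina, 2003]

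$$\chi^2\big(P\,\|\,\mathcal N(0,I)\big)=\mathbb E\big[hh'(e^V-1)\big].$$

We split off the linear term. By Cauchy–Schwarz,

$$\mathbb E[hh'V]=\|\mathbb E[hY]\|^2\le\mathbb Eh^2\cdot\max_i\mathbb EY_i^2\le\tau^2.$$

Since $e^V-1-V\ge0$ and $\mathbb EV=0$, the remaining term is at most $16(\mathbb Ee^V-1)$. Using $e^y\le1+y+y^2$ for $|y|\le1$, together with (13) and $k\ge R^4$,

$$\mathbb Ee^V\le\prod_i\big(1+(\mathbb EY_i^2)^2\big)\le e^{k\tau^4/4}\le1+\frac{R^4}{2k}.$$

The divergence is therefore at most $R^2/k+8R^4/k\le9R^4/k$. Since $|F|\le1$,

$$\big|\mathbb E[G(X)\mid\mathcal E]-G(x)\big|\le\sqrt{\chi^2\big(P\,\|\,\mathcal N(0,I)\big)}\le\frac{3R^2}{\sqrt k}.$$

The event $\{G(X)<G(x)-3R^2/\sqrt k\}$ would violate this inequality if its probability were at least $1/4$. So its probability is less than $1/4$. Together with feasibility, this proves the lemma. ∎

### A.8 Proofs of Theorem 1 and its corollaries

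**The list contains a good point.** We show that one repetition adds a point of value at least $G^*-45\delta$ with probability at least $1/16$.

In case (a), this follows from Lemma 3 and rounding onto the grid.

In case (b), condition on the event of Lemma 4, and fix a sum $u$ that it provides. On a set of diameter at most $2R$, $J$ Frank–Wolfe steps minimize a 1-smooth convex function to within $8R^2/(J+2)$ [Jaggi, 2013, Theorem 1]. The projection objective $\frac12\|\cdot-y\|^2$ is also 1-strongly convex. Each computed projection thus lies in $K$, and its squared error is at most

$$\frac{16R^2}{8T+2}\le2s^2\delta^2\le\delta^2.$$

The average of the $T$ exact projections has mean $\pi_t(u)$ and mean squared error at most $R^2/T\le\delta^2/2$. With probability at least $1/2$, we therefore have $\|x-\pi_t(u)\|\le2\delta$.

Since $k>R^4/\delta^2$, Lemma 5 then gives a feasible $X$, at a further loss of at most $3\delta$, with probability at least $1/4$. Rounding onto the grid loses at most $\delta$. The total loss is at most $26\delta$, and the total probability is at least $\frac12\cdot\frac12\cdot\frac14$.

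In either case, the probability that every repetition fails is at most $\beta/2$.

**Scoring is accurate.** The calculation behind (9) shows that (3) has bias at most $a\le\delta$. Each summand has absolute value at most $W$ and second moment at most $W\,\mathbb Ew_\theta=W$. Bernstein's inequality gives

$$\Pr\big(|\hat G(\theta)-\mathbb E\hat G(\theta)|>\delta\big)\le2e^{-N\delta^2/(4W)}.$$

By (8) and the choice of $N$, with probability at least $1-\beta/2$ we have $|\hat G-G|\le2\delta$ on all of $\Theta_\delta$. The output then has value at least $G^*-49\delta\ge G^*-\varepsilon$.

**Episodes.** No query depends on a return. The number of queries is

$$\lceil16\log(2/\beta)\rceil Tmn+N=O\big(Wa^{-2}\log(1/a)\,D\log(2/\beta)\big).$$

We have $r^{-2}=1+1/\log(eR)$, $\log(1/a)=O(\Lambda)$ and $a^{-2}=O(\varepsilon^{-2}R^2\log(eR))$. Factors polynomial in $R$ and $\Lambda$ are absorbed into $e^{CR\sqrt\Lambda}$. This gives (4).

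**Operations.** Each repetition forms at most $m^T$ sums, and

$$T\log m=O\big(\varepsilon^{-2}R^2\log(eR)\,(R^2+\Lambda)\big)=O(R^4\Lambda/\varepsilon^2).$$

In case (a), (8) bounds the number of candidates per sum by $(150TR/\delta)^k$. This is $\exp(O(R^4\Lambda/\varepsilon^2))$ because $k\le R^4/\delta^2$.

In case (b), each sum gives at most one candidate and costs $O(T^2d\log(ed))$ operations, where $\log(ed)\le D$.

Scoring a candidate costs $O(kN)$ operations, and preparing or processing a query costs $O(d)$. This gives (5). ∎

**Proof of Corollary 1.** Use the guided path of Appendix A.5. Statements (11) and (12) remain valid for the larger $n$. By (11), every coordinate in the support of $\theta_t$ exceeds $\lambda/T$ in magnitude in some selected estimate $g_i+\zeta_i$.

At most $4kT$ coordinates of $g_i$ exceed $\lambda/(2T)$ in magnitude. By Lemma 1, (7) and Markov's inequality, the probability that $k$ coordinates of $\zeta_i$ do so is at most $64TD/n\le1/(4T)$. With probability at least $3/4$, the set $U$ therefore contains the support of every $\theta_t$.

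Combining this with (12) proves the first claim. The remaining claims follow from $|U|\le Tm\ell$ and the episode count $Tmn$. ∎

**Proof of Corollary 2.** Start at $\theta=0$. Apply Algorithm 1 to $f(\theta+\cdot)$, obtaining $v$. Move to $\theta+v$ if $\hat G(v)-\hat G(0)\ge\varepsilon/2$, and stop otherwise.

With probability at least $1-\beta$, each of the first $\lfloor6/\varepsilon\rfloor$ calls succeeds and has scores accurate to $\varepsilon/100$. Every move then gains at least $0.48\varepsilon$, so there are fewer than $5/\varepsilon$ moves. At termination, no $v\in\Theta$ gains more than $0.52\varepsilon+\varepsilon/4<\varepsilon$. ∎

### A.9 Proof of Theorem 2

**The instances.** Let $v$ and $v'$ be independent and uniform among vectors with exactly $k$ nonzero entries, each equal to $\pm k^{-1/2}$. Define

$$h(x)=\Pr_{v'}(\langle v',x\rangle>R),\qquad p=400\Big(e^{-(R-1)^2/2}+\frac{R^2}d\Big)\le800\,e^{R-R^2/2}.$$

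Instance $v$ has returns in $\{-1,1\}$ with mean

$$F^v(x)=400\,\varepsilon\,\mathbf 1\{\langle v,x\rangle>R,\ h(x)\le p\}.$$

Let $G^v$ be its smoothing. By construction, every query $x$, however large, satisfies

$$\Pr_v\big(F^v(x)\ne0\big)\le p. \tag{14}$$

**Solving an instance locates $v$.** For fixed $v$, we have $\mathbb E\langle v,v'\rangle^2=1/d$. Hence

$$\mathbb E\,h(Rv+z)\le\Pr(R\langle v,v'\rangle>1)+\Pr(\langle v',z\rangle>R-1)\le p/400.$$

Markov's inequality gives $G^v(Rv)\ge400\varepsilon(\frac12-\frac1{400})=199\varepsilon$. An $\varepsilon$-optimal $\theta$ must therefore satisfy $\Phi(\langle v,\theta\rangle-R)\ge0.495$. This implies $\langle v,\theta\rangle\ge R-1/64$, and so $\|v-\theta/R\|^2\le1/32$.

If one $\theta$ solves both $v$ and $v'$, then $\|v-v'\|^2\le1/8$. The two vectors must then agree on at least $j=\lceil7k/8\rceil$ nonzero entries. So any fixed output solves a fraction of the instances that is at most

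$$\binom kj\Big(\frac k{2d}\Big)^j\le2^{5k/8}\Big(\frac k{2d}\Big)^{7k/8}\le\Big(\frac k{2d}\Big)^{k/4}\le e^{-D/6}. \tag{15}$$

Here we used $\binom kj\le(8e)^{k/8}$. Since $D\ge\log d$, we may assume that $D$ exceeds any fixed constant.

**Information.** Let $P_v$ be the law of the transcript, including the algorithm's random seed, on instance $v$. Let $P_0$ be its law when all returns are fair signs. With $v$ uniform, the output solves $v$ with probability at least $2/3$ under $P_v$. By (15), it does so with probability at most $e^{-D/6}$ under $P_0$. Data processing and Pinsker's inequality give

$$\mathbb E_v\mathrm{KL}(P_v\|P_0)\ge\frac D9-\log2\ge\frac D{10},\qquad\mathbb E_v\mathrm{KL}(P_0\|P_v)\ge\frac12.$$

Put $\kappa=(400\varepsilon)^2\le1/4$. In either direction, a query $x$ contributes at most $\kappa\mathbf 1\{F^v(x)\ne0\}$ to the divergence. The chain rule now gives three bounds.

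1. The first divergence is at most $\kappa Q$, so $Q\ge D/(10\kappa)$.
2. Under $P_0$, the queries are independent of $v$. By (14), the second divergence is at most $\kappa pQ$, so $Q\ge1/(2\kappa p)$.
3. With one generation, the queries are also independent of $v$ under $P_v$. The first divergence is then at most $\kappa pQ$, so $Q\ge D/(10\kappa p)$.

The bound on $p$ completes the proof. ∎

### A.10 Proof of Theorem 3

Apply the usual reduction from 3-SAT to independent set, with one triangle per clause and an edge between each pair of contradictory literals. Gap-ETH then provides constants $\gamma\in(0,1)$, $\Delta\ge1$ and $c_0>0$ with the following property. For graphs on $d=3k$ vertices of maximum degree at most $\Delta$, no algorithm running in time $O(2^{c_0d})$ distinguishes these two cases:

- **Yes:** there is an independent set of size $k$.
- **No:** every independent set has size at most $(1-\gamma)k$.

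**A sparse quadratic problem.** This step is in the spirit of Chan et al. [2016]. Let $H$ be the adjacency matrix, and put

$$A=\frac{\mathbf 1\mathbf 1^\top}k-\frac\gamma{\Delta^2}H,\qquad\eta=\frac{\gamma^2}{\Delta^2}.$$

Then $\|A\|\le4$ and $\operatorname{tr}A=3$. In the Yes case, the normalized indicator $w$ of an independent $k$-set satisfies $w^\top Aw=1$.

In the No case, every $k$-set $S$ spans at least $\gamma k$ edges. Let $v$ be a unit vector supported in $S$, let $w=\mathbf 1_S/\sqrt k$, and put $b=\sqrt{1-\langle v,w\rangle^2}$. The matrix $vv^\top-ww^\top$ has nuclear norm $2b$, so $v^\top Hv\ge2\gamma-2\Delta b$. Therefore

$$v^\top Av\le1-b^2-2\eta+2b\sqrt\eta\le1-\eta.$$

It thus suffices to find, in the Yes case, a point $\theta\in\Theta$ with $\theta^\top A\theta>(1-\eta)R^2$.

**A bounded reward.** Let $\omega=1/(4\sqrt d)$ and $F(x)=\sin(\omega x^\top Ax)$. Take any $R\ge1$ with $\omega R^2\le1/8$. Write $\mu_j$ for the eigenvalues of $A$, and $\tilde\theta_j$ for the coordinates of $\theta$ in an orthonormal eigenbasis. Gaussian integration gives

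$$G(\theta)=\operatorname{Im}\Big[Z\exp\Big(\sum_j\frac{i\omega\mu_j\tilde\theta_j^2}{1-2i\omega\mu_j}\Big)\Big],\qquad Z=\prod_j(1-2i\omega\mu_j)^{-1/2}.$$

Since $\omega^2\sum_j\mu_j^2\le1$, we have $e^{-1}\le|Z|\le1$. Moreover,

$$\arg Z=\frac12\sum_j\arctan(2\omega\mu_j)=3\omega+O(d\omega^3)=O(\omega).$$

The exponent in the formula for $G$ differs from $i\omega\theta^\top A\theta$ by at most $32\omega^2R^2$. Uniformly on $\Theta$, therefore,

$$G(\theta)=|Z|\sin\big(\arg Z+\omega\theta^\top A\theta\big)+O(\omega^2R^2).$$

For large $d$, the argument of the sine lies in $[-1,1]$, where the sine has slope at least $1/2$. In the Yes case, any $\theta\in\Theta$ with $\theta^\top A\theta\le(1-\eta)R^2$ is then worse than $Rw$ by at least

$$\frac{\eta\omega R^2}{2e}-O(\omega^2R^2)>\frac{\eta\omega R^2}6=:\varepsilon.$$

An $\varepsilon$-optimal point thus distinguishes the two cases. Since $R^4/\varepsilon^2=576d/\eta^2$, a running time of $\exp(cR^4/\varepsilon^2)\operatorname{poly}(d)$ contradicts Gap-ETH when $c$ is small enough. We may take $R=1$. We may also take $R^2=1/(8\omega)$, in which case $\varepsilon=\eta/48$ is a constant. ∎
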